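# Minimax rates for projecting onto the behavior under white measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the projector onto the length-$L$ behavior of a linear time-invariant system can be learned from one noisy trajectory. Sasfi, Eising and Dörfler approximate this projector by a soft projection and bound the error independently of the system order. We determine how far such a bound can be improved when all $q$ inputs and outputs are measured in white Gaussian noise of known variance, and the noise-free data have a known level of excitation. Let $D$ be the number of data columns and $\nu$ the noise-to-excitation ratio. For orders $1\le n\le L/2$ and $D\ge C(1+\nu^4)L(q+\log^2L)$, the minimax error in the spectral norm is

$$(\nu+\nu^2)\sqrt{L(q+\log n)/D}$$

up to universal constants. The lower bound applies even to estimators that know the order. A nonconvex estimator attains it without this knowledge. Finally, a single soft projection of a modified data matrix attains the same rate with $\log L$ in place of $\log n$, which is the best order-independent bound in this regime.

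## I. Introduction

Direct data-driven predictive control represents a linear time-invariant (LTI) system by a Hankel matrix of measurements [1], [2]. Sasfi, Eising and Dörfler [3] regard the control problem as a projection onto the system behavior. They approximate the projector by the soft projection of [4], which corresponds to regularized data-enabled predictive control (DeePC). Their error bound depends on the size of the noise and on the excitation of the data, but not on the system order. They leave other estimates of the projector, and the stochastic setting, for future work.

Order independence raises a question. A soft projection treats the behavior as an arbitrary subspace of $\mathbb R^{qL}$, although the number of parameters of a low-order system does not grow with $L$. An estimator that uses the order and shift invariance might therefore be far more accurate.

To our knowledge, existing results do not settle this question. The effect of a given gap between behaviors is studied in [5], [6]. The estimation bounds in [3], [7] use the norm of the noise matrix, so they do not capture averaging over a long record. Perturbation expansions for Hankel signal subspaces are given in [8]. Cai and Zhang [9] find minimax rates for singular subspaces, but their noise entries are independent and their subspaces are unrestricted. Tu et al. [10] find minimax $\mathcal H_\infty$ rates, including a logarithm of the filter length, for finite impulse responses with designed, exactly known inputs. He et al. [11] give Cramér–Rao-type lower bounds for predictive control with measured states.

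We answer the question for white measurement noise on inputs and outputs, under the excitation measure used in [3]. In this model the soft projection of the raw data can have a nonvanishing error under every tuning. We remove this error by changing the matrix to which the soft projection is applied. For sufficiently long records and orders $1\le n\le L/2$, we then show that no estimator improves on the resulting bound by more than a constant times

$$\sqrt{(q+\log L)/(q+\log n)},$$

and that this improvement can be achieved without knowing $n$. In particular, the factor $\sqrt L$ is unavoidable already for first-order systems. The upper bounds require no stability, no controllability and no upper bound on the data.

Several ingredients come from earlier work. Instrumental variables are classical for errors-in-variables models [12] and were combined with DeePC in [13]. Splitting a Gaussian observation by adding and subtracting noise is a standard device, see [14]. Our noise bound builds on displacement rank [15] and the singular value decay that it causes [16]. Our last estimator uses locally chosen averaging windows, in the spirit of [17].

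Section II fixes the model. Section III analyzes the modified soft projection, Section IV proves the lower bound, and Section V matches it. The main noise estimate is proved in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. The letters $c,C,C_0$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

### A. Behaviors and projectors

We consider observable state-space systems with $m\ge1$ inputs, $p\ge1$ outputs, state dimension (order) $n$, and lag at most $L$. Let $q=m+p$ and $w_t=(u_t,y_t)$. The length-$L$ trajectories, stacked in time order, form a subspace $\mathcal B_L\subseteq\mathbb R^{qL}$ of dimension $d=mL+n$. Its orthogonal projector is $P$, and $P^\perp=I-P$. The set of all such projectors, over all orders, is $\mathcal P$.

Orthogonal projectors at distance less than one have equal rank. For equal ranks, $\|P-P'\|=\|(I-P')P\|$. The soft projector of a matrix $M$ is

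$$\tilde P_M=M(M^\top M+\delta I)^{-1}M^\top,\qquad\delta>0.$$

For $\omega\in\mathbb C$, let $V(\omega)\in\mathbb C^{qL\times q}$ be the isometry obtained by stacking $e^{\mathrm i\omega l}I_q$, $0\le l<L$, and normalizing. Put $\omega_j=2\pi j/L$ and $V_j=V(\omega_j)$. The matrix $\mathbf V=[V_0\ \cdots\ V_{L-1}]$ is unitary.

The exponential trajectories are described by $\mathcal G(\omega)=\ker P^\perp V(\omega)$, and

$$\dim\mathcal G(\omega)\ge m\qquad\text{for all }\omega\in\mathbb C.\tag{1}$$

Indeed, $\mathcal G(\omega)$ contains the graph of the transfer matrix at $e^{\mathrm i\omega}$ unless this point is an eigenvalue of the state matrix. At the remaining points, (1) follows from upper semicontinuity of the kernel dimension.

### B. Data and minimax error

Let $T=D+L-1$. For $w=(w_0,\dots,w_{T-1})$, let $\mathcal H(w)\in\mathbb R^{qL\times D}$ be the Hankel matrix with blocks $w_{l+t}$, $0\le l<L$, $0\le t<D$. We observe

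$$H=X+E,\qquad X=\mathcal H(w),\qquad E=\mathcal H(\xi),$$

where $w$ is a fixed unknown trajectory and $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. For $s>0$, we call $w$ *$s$-exciting* if

$$XX^\top\succeq s^2DP.$$

In the notation $X=BS$ of [3], this says $\sigma_{\min}(S)\ge s\sqrt D$. Define

$$\nu=\frac\sigma s,\qquad D_0=L(q+\log L),\qquad\varepsilon_k=(\nu+\nu^2)\sqrt{\frac{L(q+\log k)}D}.$$

The *minimax error* $\mathcal R_n$ is the infimum of all $\varepsilon$ for which some estimator satisfies $\Pr(\|\hat P-P\|>\varepsilon)\le1/10$ for every system of order $n$ and every $s$-exciting trajectory. The estimator may be randomized, may use $m,n,\sigma,s$, and may return any matrix.

*Remark 1.* Let $d<qL$, and let $\sigma_k$ be the singular values of $H$. By Weyl's inequality, every $\delta$ gives

$$\|\tilde P_H-P\|\ge\max\Big\{\frac\delta{\sigma_d^2+\delta},\frac{\sigma_{d+1}^2}{\sigma_{d+1}^2+\delta}\Big\}\ge\frac{\sigma_{d+1}}{\sigma_d+\sigma_{d+1}}.$$

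For the system $y=0$ with white input of variance $2s^2$, we have $HH^\top/D\to2s^2P+\sigma^2I$. The right side then tends to $\nu/(\nu+\sqrt{2+\nu^2})>0$. Hence no sharper analysis of $\tilde P_H$ can give an error that vanishes as $D\to\infty$.

### C. Hankel noise

Equip $\mathbb R^{qL}$ with the cyclic block shift $(Zx)_l=x_{l+1}$, and $\mathbb R^D$ with the cyclic shift $(Z_Dg)_t=g_{t-1}$. For a matrix $A$ between any two of these spaces, define the displacement rank

$$\operatorname{dr}(A)=\operatorname{rank}(Z_{\rm out}A-AZ_{\rm in})$$

using the shifts of its codomain and domain.

A Hankel matrix has displacement rank at most $q+1$, since only the last block row and the last column contribute. Displacement rank is invariant under transposition and subadditive under sums and products. Also $\operatorname{dr}(A^\dagger)\le3\operatorname{dr}(A)$. To see this, take $B=Z_{\rm out}AZ_{\rm in}^\top$ in Wedin's identity [18]

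$$B^\dagger-A^\dagger=-B^\dagger(B-A)A^\dagger+B^\dagger B^{\dagger\top}(B-A)^\top(I-AA^\dagger)+(I-B^\dagger B)(B-A)^\top A^{\dagger\top}A^\dagger.$$

**Lemma 1.** *Let $E=\mathcal H(\xi)$ with $\xi\sim\mathcal N(0,I)$. Let $K\in\mathbb R^{D\times qL}$ be fixed, with $\operatorname{dr}(K)\le r$ and $r\ge q$. Let $A_1,A_2\in\mathbb C^{qL\times qL}$ be fixed contractions, one of which has squared Frobenius norm at most $N$, where $N\ge1$. Then*

$$\mathbb E\|A_1EKA_2\|^2\lesssim L(r+\log N)\|K\|^2.$$

The proof is given in the Appendix. For $A_1=A_2=I$ and $r\lesssim q$, the bound is $CD_0\|K\|^2$, regardless of $D$.

**Lemma 2.** *If $E=\mathcal H(\xi)$ and $\xi$ is centered Gaussian with covariance at most $I$, then*

$$\mathbb E\|E\|^2\lesssim D+D_0,\qquad\mathbb E\|EE^\top-\mathbb EEE^\top\|\lesssim\sqrt{DD_0}+D_0.$$

*Proof.* Let $E'$ be an independent copy of $E$. The pair $E_\pm=(E\pm E')/\sqrt2$ has the law of $(E,E')$, and $EE^\top-E'E'^\top=E_+E_-^\top+E_-E_+^\top$. Jensen's inequality gives

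$$\mathbb E\|EE^\top-\mathbb EEE^\top\|\le2\,\mathbb E\|EE'^\top\|.$$

Adding independent centered noise can only increase the right side and $x^2:=\mathbb E\|E\|^2$. We may thus assume covariance $I$. Lemma 1 with $K=E'^\top$ bounds the right side by $C\sqrt{D_0}\,x$. Hence $x^2\le D+C\sqrt{D_0}\,x$, and both claims follow. ∎

## III. Soft projections of split data

Draw an artificial noise matrix $E'$, independent of the data and distributed as $E$. Define

$$M=\frac{(H+E')(H-E')^\top}{s^2D}.\tag{2}$$

The errors $E_1=E+E'$ and $E_2=E-E'$ in the two factors are independent, so the second factor acts as an instrument. By [3, Lemma 1], $\tilde P_M$ is the solution map of unconstrained, unweighted DeePC with data matrix $M$ and regularization weight $\delta$.

**Theorem 1.** *Let $\delta=\varepsilon_L$. For every order, every $D$ and every $s$-exciting trajectory,*

$$\mathbb E\|\tilde P_M-P\|\lesssim\min\{1,\varepsilon_L\}.$$

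For the analysis, rescale the data so that $s^2D=1$. Then $\|X^\dagger\|\le1$ and $\sigma=\nu/\sqrt D$. Inserting $I=X^\dagger X+(I-X^\dagger X)$ between the factors of (2) gives

$$M=(I+F_1)XX^\top(I+F_2)^\top+R,\tag{3}$$

where $F_i=E_iX^\dagger$ and $R=E_1(I-X^\dagger X)E_2^\top$. Put $\eta=\max\{\|F_1\|,\|F_2\|,\|R\|\}$.

Let $\bar P$ project onto the left singular vectors of $M$ with singular values above $1/2$. Its first-order error, needed in Section V, is expressed through

$$\Phi=P^\perp E_1K,\qquad K=X^\dagger+(I-X^\dagger X)E_2^\top(XX^\top)^\dagger.\tag{4}$$

**Lemma 3.** *If $\eta\le1/10$, then*

$$\|\bar P-P\|\le4\eta,\qquad\|\tilde P_M-\bar P\|\le2\delta+\eta^2/\delta,\qquad\|\bar P-P-\Phi-\Phi^\top\|\lesssim\eta^2.$$

*Proof.* By (3), $\sigma_d(M)\ge0.9^2-0.1=0.71$, and all later singular values are at most $\eta$. Thus $\bar P$ has rank $d$ and $\|(I-\bar P)M\|\le\eta$. The second claim follows because $\tilde P_M$ has eigenvalues $\sigma_k^2(M)/(\sigma_k^2(M)+\delta)$.

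Let $Y=(I+F_2^\top)^{-1}(XX^\top)^\dagger$. Then $\|Y\|\le10/9$, $\|Y-(XX^\top)^\dagger\|\le10\eta/9$, and

$$MY=P+F_1+RY.\tag{5}$$

Multiplying by $I-\bar P$ gives $\|(I-\bar P)P\|\le4\eta$, which is the first claim.

The same argument for $M^\top$ shows that the corresponding right singular projector $\bar P'$ is within $4\eta$ of $P$. Hence $\|(I-\bar P')Y\|\le6\eta$. Since $(I-\bar P)M=(I-\bar P)M(I-\bar P')$, we obtain $\|(I-\bar P)MY\|\le6\eta^2$. With $\Delta=\bar P-P$, equation (5) now yields

$$\Delta P=(I-\bar P)(F_1+RY)+O(\eta^2)=\Phi+O(\eta^2).$$

The identity $\Delta=\Delta P+P\Delta+\Delta^2$ gives the last claim. ∎

*Proof of Theorem 1.* The error never exceeds one, so assume $\varepsilon_L\le1$. Both $X^\dagger$ and $(I-X^\dagger X)E_2^\top$ have displacement rank $O(q)$. Lemmas 1 and 2, with conditioning on $E_2$ in the case of $R$, give

$$\mathbb E\|F_i\|^2\lesssim\sigma^2D_0,\qquad\mathbb E\|R\|^2\lesssim\sigma^4D_0(D+D_0).$$

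Therefore

$$\mathbb E\eta^2\lesssim\varepsilon_L^2+\varepsilon_L^4\lesssim\varepsilon_L^2.\tag{6}$$

By Lemma 3, $\|\tilde P_M-P\|\le10\eta+2\delta+\eta^2/\delta$. This also holds trivially when $\eta>1/10$. Taking expectations completes the proof. ∎

## IV. A lower bound for known order

**Theorem 2.** *If $1\le n\le L/2$ and $D\ge C_0L(q+\log L)$, then*

$$\mathcal R_n\ge c\min\{1,\varepsilon_n\}.$$

*This remains true if the system is known to be stable and controllable.*

Taking $n=\lfloor L/2\rfloor$ shows that, for $L\ge2$ and such $D$, Theorem 1 is the best order-independent bound for any estimator, up to a constant.

### A. A family of comb filters

The hard systems have $n$ resonances of width about $1/L$. Changing one resonance by $\rho$ moves the projector by about $\rho$, but affects only about a fraction $1/L$ of the spectrum of the data.

Let $k=\lfloor L/n\rfloor\ge2$ and $h=1/k$. For integers $0\le j\le n/2$, define

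$$g(z)=\frac h{z^n-1+h},\qquad\phi_j(z)=\frac1n\sum_{t=0}^{n-1}\cos(2\pi jt/n)z^t,\qquad z_j=e^{2\pi\mathrm ij/n}.$$

We have $|g|\le1$ on the unit circle and $|\phi_j|\le1$ on the closed unit disc. Moreover, $g(z_j)=1$, $\phi_j(z_j)\in\{1/2,1\}$, and $\phi_{j'}(z_j)=0$ for $j'\ne j$.

Consider the real $p\times m$ matrices supported on the first row if $m\ge p$, and on the first column otherwise. Choose a maximal $1/8$-separated subset of their unit ball that contains zero. By volume comparison it has at least $8^{\max(m,p)}$ elements. Removing zero leaves a set $\mathcal X$ with $|\mathcal X|\ge2^q$. The set $\mathcal A$ of pairs $\alpha=(j,\Theta)$ with $\Theta\in\mathcal X$ satisfies

$$|\mathcal A|\ge4,\qquad\log|\mathcal A|\ge c(q+\log n).\tag{7}$$

Let $\Theta_0$ have entry one at $(1,1)$ and zeros elsewhere. For $0<\rho\le1/2000$, set

$$G_0=g\,\Theta_0,\qquad G_\alpha=g\,(\Theta_0+\rho\,\phi_j\Theta).$$

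Each of these transfer matrices has $n$ simple stable poles with nonzero rank-one residues. Its minimal realization therefore has order exactly $n$. Denote the behavioral projectors by $P_0$ and $P_\alpha$.

Let $\Pi_\alpha$ be the orthogonal projector in $\mathbb R^{qT}$ onto one period of the $T$-periodic trajectories of $G_\alpha$. Let $\Sigma_\alpha$ be its leading $qL\times qL$ block. Define $\Pi_0$ and $\Sigma_0$ likewise.

**Lemma 4.** *If $T\ge3L$, then for all distinct $\alpha,\alpha'\in\mathcal A$:*

1. $\|\Pi_\alpha-\Pi_0\|\le\rho$ *and* $\|\Pi_\alpha-\Pi_0\|_F^2\le6\rho^2T/L$;
2. $\Sigma_\alpha\succeq P_\alpha/50$;
3. $\|P_\alpha-P_{\alpha'}\|\ge\rho/1024$.

*Proof.* 1) The discrete Fourier transform block-diagonalizes $\Pi_\alpha$. The blocks project onto the graphs of $G_\alpha(z)$, $z^T=1$. If $\Pi,\Pi'$ project onto the graphs of matrices $G,G'$, then

$$(I-\Pi')\begin{bmatrix}I\\G\end{bmatrix}=(I-\Pi')\begin{bmatrix}0\\G-G'\end{bmatrix}.$$

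Hence $\|\Pi-\Pi'\|\le\|G-G'\|$ and $\|\Pi-\Pi'\|_F^2\le2\|G-G'\|_F^2$. The spectral bound follows.

The impulse response of $g\phi_j$ is dominated by $(h/n)(1-h)^{\lfloor(t-1)/n\rfloor}$, $t\ge1$. This sequence is nonincreasing and sums to one. The $T$-periodized impulse response thus has $\ell_1$ norm at most one and entries of modulus at most $h/n+1/T\le3/L$. Parseval's identity gives $\sum_{z^T=1}|g\phi_j|^2\le3T/L$, and the Frobenius bound follows.

2) We first extend each length-$L$ trajectory of $G_0$ to a periodic one of comparable norm. On each residue class of time modulo $n$, the first input and output obey

$$y_{t+1}=y_t+h(u_t-y_t).\tag{8}$$

The window contains $l\in\{k,k+1\}$ samples of this class, indexed $0,\dots,l-1$. Let $b$ be their norm, and define $y_l$ by (8). Among any $k$ of these samples, some output has modulus at most $b/\sqrt k$. In at most $k$ steps the output changes by at most $b\sqrt{2/k}$. Thus $ky_0^2\le6b^2$ and $ky_l^2\le6b^2$.

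Before the window, move the output linearly from zero to $y_0$ in $k$ steps, using $u_t=y_t+y_0$. After it, move the output from $y_l$ to zero in $k$ steps, using $u_t=y_t-y_l$. The added energy is at most $5ky_0^2+2ky_l^2\le42b^2$. Extend all other channels by zero.

The resulting trajectory is supported on at most $3L$ consecutive times, so it can be repeated with period $T$. Thus every $v\in\operatorname{col}P_0$ equals $Jw$ for some $w\in\operatorname{col}\Pi_0$ with $\|w\|^2\le43\|v\|^2$, where $J$ restricts to the window. Taking $v=P_0x$ gives

$$\|P_0x\|^2=x^\top Jw\le\|\Pi_0J^\top x\|\,\|w\|,$$

and hence $\Sigma_0\succeq P_0/43$.

By part 1, the $d$th largest eigenvalue of $\Sigma_\alpha$ is at least $1/43-\rho\ge1/50$. The range of $\Sigma_\alpha$ lies in the $d$-dimensional space $\operatorname{col}P_\alpha$, which proves part 2. We also obtain

$$\|P_\alpha-P_0\|=\|P_\alpha^\perp(\Sigma_0-\Sigma_\alpha)\Sigma_0^\dagger\|\le43\rho\le1/32.\tag{9}$$

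3) Let $\alpha=(j,\Theta)$ and $V=V(2\pi j/n)$. We claim that

$$\|P_0^\perp V(0,y)\|\ge\|y\|/16\qquad\text{for all }y\in\mathbb C^p.\tag{10}$$

The behavior of $G_0$ splits orthogonally over residue classes and channels, and all outputs except the first vanish on it. The signal $V(0,y)$ is constant on each class. It therefore suffices to show that the constant signal $(u_t,y_t)=(0,1)$ of length $l$ has distance at least $\sqrt l/16$ from the solutions of (8).

With $\tau_t=(t+1)(l-1-t)$, the functional

$$\sum_{t=0}^{l-2}\tau_t\,(y_{t+1}-y_t+hy_t-hu_t)$$

annihilates these solutions. Its norm is at most $2l^{3/2}$, because $|\tau_t-\tau_{t-1}|\le l$ and $h\tau_t\le l/2$. Its value at the constant signal is $h(l^3-l)/6\ge l^2/8$. This proves (10).

By construction, some unit vector $u$ gives $y=(G_\alpha-G_{\alpha'})(z_j)u$ with $\|y\|\ge\rho/16$. The vector $v=V(u,G_\alpha(z_j)u)$ satisfies $P_\alpha v=v$ and $\|v\|\le2$. By (9) and (10),

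$$\|P_{\alpha'}^\perp v\|=\|P_{\alpha'}^\perp V(0,y)\|\ge\rho/512.$$

Part 3 follows. ∎

### B. Reduction to testing

We use Fano's inequality in the following form [19]. If the laws $\mu_\alpha$ satisfy $\mathrm{KL}(\mu_\alpha\|\mu_0)\le\mathcal K$ for one law $\mu_0$, then every test for a uniformly drawn $\alpha\in\mathcal A$ errs with probability at least $1-(\mathcal K+\log2)/\log|\mathcal A|$.

*Proof of Theorem 2.* Put $a=10s$ and draw $w\sim\mathcal N(0,a^2\Pi_\alpha)$ independently of the noise. This is an exact trajectory of $G_\alpha$. By Lemma 4,

$$\mathbb EXX^\top=Da^2\Sigma_\alpha\succeq2s^2DP_\alpha.$$

The symmetric matrix $XX^\top-\mathbb EXX^\top$ has range in $\operatorname{col}P_\alpha$. By Lemma 2 and Markov's inequality, its norm is at most $s^2D$ with probability at least $7/8$, provided $C_0$ is large. On this event $w$ is $s$-exciting.

The measured record has law $\mu_\alpha=\mathcal N(0,\sigma^2I+a^2\Pi_\alpha)$. Its inverse covariance is $\sigma^{-2}\big(I-\frac{a^2}{\sigma^2+a^2}\Pi_\alpha\big)$. Therefore

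$$\mathrm{KL}(\mu_\alpha\|\mu_0)+\mathrm{KL}(\mu_0\|\mu_\alpha)=\frac{a^4\|\Pi_\alpha-\Pi_0\|_F^2}{2\sigma^2(\sigma^2+a^2)}\lesssim\frac{\rho^2D}{(\nu+\nu^2)^2L}.$$

Take $\rho=c\min\{1,\varepsilon_n\}$ with $c$ small. By (7), the divergence is at most $\frac14\log|\mathcal A|$, and every test errs with probability at least $1/4$.

Suppose an estimator had error at most $\rho/3000$ with probability at least $9/10$ on every $s$-exciting trajectory of these systems. By Lemma 4, selecting the $P_\alpha$ nearest to its output would err with probability at most $1/8+1/10<1/4$. This is a contradiction. ∎

## V. Attaining the bound without the order

**Theorem 3.** *Let $D\ge C_0(1+\nu^4)L(q+\log^2L)$. There is an estimator $\hat P$, using $m,\sigma,s$ but not $n$, such that for every system of order $n\ge1$ and every $s$-exciting trajectory,*

$$\Pr\big(\|\hat P-P\|\le C\varepsilon_n\big)\ge9/10.$$

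The estimator refines $\bar P$. We show that a low-order behavior varies slowly near most frequencies. Near those frequencies, its difference from any nearby behavior also varies slowly, so the noise can be averaged there.

### A. Frequency structure of a behavior

Fix $\beta=1/32$. For a $qL\times qL$ matrix $A$, define

$$A(\omega)=V(\omega)^*AV(\omega),\qquad A^{\rm off}=A-\sum_{j=0}^{L-1}V_jA(\omega_j)V_j^*,\qquad\langle A\rangle_{j,k}=\frac1k\sum_{j'=j}^{j+k-1}A(\omega_{j'}).$$

If $A$ is an orthogonal projector, then $\|A^{\rm off}\|\le1$. For $0\le j<L$ and $1\le k\le L$, let $\mathbb D_{j,k}\subset\mathbb C$ be the closed disc with center $\omega_j$ and radius $2\pi k/(\beta L)$. Set

$$\operatorname{osc}_{j,k}(A)=\min_\Gamma\max_{\omega\in\mathbb D_{j,k}}\|A(\omega)-\Gamma\|,$$

where $\Gamma$ ranges over the rank-$m$ orthogonal projectors on $\mathbb C^q$. This quantity is $1$-Lipschitz in $A$.

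**Lemma 5.** *Let $P\in\mathcal P$ have order $n$. Then $\|P^{\rm off}\|_F^2\le n$. For each $k$, at most $Cnk^3$ indices $j$ satisfy $\operatorname{osc}_{j,k}(P)>\beta/2$.*

*Proof.* By (1), we can choose an orthogonal projector $\Gamma_j$ onto an $m$-dimensional subspace of $\mathcal G(\omega_j)$. Then $P-\sum_jV_j\Gamma_jV_j^*$ is an orthogonal projector of rank $n$. Its off-diagonal part in the basis $\mathbf V$ is $P^{\rm off}$, which proves the first claim. It also follows that $b_j=\|PV_j-V_j\Gamma_j\|$ satisfies $\sum_jb_j^2\le n$.

Let $J_t$ keep the first $t$ samples and set the others to zero. If a trajectory $v$ has zero state at time $t$, then $J_tv$ is a trajectory. Hence $P^\perp J_tP$ has rank at most $n$, and the commutator satisfies $\|[P,J_t]\|_F^2\le2n$. Consequently,

$$a_j=\frac1L\sum_{t=1}^{L-1}\|[P,J_t]V_j\|\qquad\text{satisfies}\qquad\sum_ja_j^2\le2n.$$

For $\omega=\omega_j+\zeta\in\mathbb D_{j,k}$, write $V(\omega)=FV_j$ with $F=\operatorname{diag}(f_l)\otimes I_q$. Here $f_l$ is proportional to $e^{\mathrm i\zeta l}$ and $\sum_l|f_l|^2=L$. Since $|\zeta|\lesssim k/L$, at least $cL/k$ of the $|f_l|$ are within a factor $e$ of the largest. Thus

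$$\|F\|\lesssim\sqrt k,\qquad|f_l-f_{l-1}|\le|\zeta|\,\|F\|\lesssim k^{3/2}/L.$$

Using $F=f_{L-1}I+\sum_{t=1}^{L-1}(f_{t-1}-f_t)J_t$, we obtain

$$\|P(\omega)-\Gamma_j\|\le\|PV(\omega)-V(\omega)\Gamma_j\|\le\|[P,F]V_j\|+\|F\|b_j\lesssim k^{3/2}(a_j+b_j).$$

Hence $\sum_j\operatorname{osc}_{j,k}(P)^2\lesssim nk^3$, which proves the second claim. ∎

### B. The estimator

Let $k_j$ be the largest $k\le L$ with $\operatorname{osc}_{j,k}(\bar P)\le\beta$, or zero if there is none. Put $U=\sum_{j:k_j=0}V_jV_j^*$ and define the data-dependent seminorm

$$\|A\|_\star=\|A\bar P^{\rm off}\|+\|AU\|+\max_{j:k_j\ge1}\|\langle A\rangle_{j,k_j}\|,$$

where an empty maximum is zero. Note that $\|A\|_\star\le3\|A\|$. Choose $\hat P$ to attain, within $\varepsilon_1$, the value

$$\inf\{\|P'-\bar P\|_\star:\ P'\in\mathcal P,\ \|P'-\bar P\|<\beta\}.\tag{11}$$

If the feasible set is empty, put $\hat P=\bar P$. Selecting from a fixed countable dense subset of $\mathcal P$ makes the choice measurable. Problem (11) is nonconvex, and we do not claim that it can be solved efficiently.

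**Lemma 6.** *If $P,P'\in\mathcal P$ are within $\beta$ of $\bar P$, then $\|P-P'\|\le2\|P-P'\|_\star$.*

*Proof.* Let $\Delta=P-P'$ and $\gamma=\|\Delta\|$. Fix $j$ with $k_j\ge1$, and let $\Gamma$ attain $\operatorname{osc}_{j,k_j}(\bar P)$. On $\mathbb D_{j,k_j}$, both $P(\omega)$ and $P'(\omega)$ are within $2\beta$ of $\Gamma$.

Every $v\in\mathcal G(\omega)$ satisfies $P(\omega)v=v$, so $\|(I-\Gamma)v\|\le2\beta\|v\|$. Together with (1), this shows that $\Gamma$ maps $\mathcal G(\omega)$ bijectively onto $\operatorname{col}\Gamma$. There is thus a unique $q\times q$ matrix $B(\omega)$ with

$$P^\perp V(\omega)B=0,\qquad B\Gamma=B,\qquad\Gamma B=\Gamma,$$

and $\|B-\Gamma\|\le2\beta/(1-2\beta)\le3\beta$. Once the normalization of $V(\omega)$ is dropped, these linear equations have holomorphic coefficients. By uniqueness and Cramer's rule, $B$ is holomorphic in the disc.

Define $B'$ likewise for $P'$, and let $\Psi_j=B-B'$. Since $P(\omega)B=B$, $P'(\omega)B'=B'$ and $\Gamma\Psi_j=0$,

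$$\Delta(\omega)B'=(I-P(\omega))\Psi_j=\Psi_j-(P(\omega)-\Gamma)\Psi_j.$$

Throughout the disc, this gives

$$\|\Psi_j\|\le\frac{1+3\beta}{1-2\beta}\gamma\le2\gamma,\qquad\|\Delta(\omega)\Gamma-\Psi_j(\omega)\|\le7\beta\gamma.$$

By the Schwarz lemma, $\|\Psi_j(\omega)-\Psi_j(\omega_j)\|\le4\beta\gamma$ whenever $|\omega-\omega_j|\le2\pi k_j/L$. Averaging yields

$$\|\Psi_j(\omega_j)\|\le\|\langle\Delta\rangle_{j,k_j}\|+11\beta\gamma.\tag{12}$$

Now assemble the local matrices into $\mathbf B=\sum_{j:k_j\ge1}V_jB(\omega_j)V_j^*$, and define $\mathbf B'$ likewise. Then $P\mathbf B=\mathbf B$ and $P'\mathbf B'=\mathbf B'$, so

$$\|\Delta\mathbf B\|=\|(I-P')(\mathbf B-\mathbf B')\|\le\max_j\|\Psi_j(\omega_j)\|.$$

In the decomposition $\bar P=\bar P^{\rm off}+\sum_jV_j\bar P(\omega_j)V_j^*$, the terms with $k_j=0$ sum to $U$ times a contraction. The terms with $k_j\ge1$ sum to a matrix within $4\beta$ of $\mathbf B$. Since $P$ and $P'$ have equal rank, (12) gives

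$$\gamma=\|\Delta P\|\le\beta\gamma+\|\Delta\bar P\|\le\|\Delta\|_\star+16\beta\gamma.$$

The claim follows from $16\beta=1/2$. ∎

*Proof of Theorem 3.* Rescale so that $s^2D=1$. The assumption on $D$ implies $\varepsilon_L\le\varepsilon_L^2/\varepsilon_1\lesssim C_0^{-1/2}$. By (6), for large $C_0$ the event

$$\eta\le\beta/8,\qquad\eta^2\le\varepsilon_1\tag{13}$$

has probability at least $0.99$. On this event $\|\bar P-P\|\le\beta/2$, so $P$ is feasible in (11). Lemma 6 gives

$$\|\hat P-P\|\le4\|\bar P-P\|_\star+2\varepsilon_1.\tag{14}$$

We next remove the dependence of the seminorm on the data. For $0\le k<L$, let $\mathcal J_k=\{j:\operatorname{osc}_{j,k+1}(P)>\beta/2\}$, and let $\mathcal J_L$ contain all $L$ indices. These sets are deterministic, and $|\mathcal J_k|\lesssim n(k+1)^3$ by Lemma 5. On (13), maximality of $k_j$ implies $j\in\mathcal J_{k_j}$.

Put $U_0=\sum_{j\in\mathcal J_0}V_jV_j^*$. Lemma 3, together with $\|\Phi\|\le2\eta$ and $\|\bar P^{\rm off}-P^{\rm off}\|\le8\eta$, gives on (13)

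$$\|\bar P-P\|_\star\le\sum_{A\in\{P^{\rm off},U_0\}}\big(\|\Phi A\|+\|A\Phi\|\big)+2\max_{k\ge1,\ j\in\mathcal J_k}\|\langle\Phi\rangle_{j,k}\|+C\eta^2.\tag{15}$$

We bound the terms containing $\Phi$ conditionally on $E_2$ alone. The matrix $K$ in (4) is then fixed and has displacement rank $O(q)$. Both $P^{\rm off}$ and $U_0$ are Hermitian contractions with squared Frobenius norm $O(qn)$. By Lemma 1, with probability at least $0.99$ the sum in (15) is at most

$$C\sigma\|K\|\sqrt{L(q+\log n)}.\tag{16}$$

For the averages, take unit vectors $x,y\in\mathbb C^q$. Then

$$x^*\langle\Phi\rangle_{j,k}\,y=\frac1k\operatorname{tr}\Big(E_1K\sum_{j'=j}^{j+k-1}V_{j'}yx^*V_{j'}^*P^\perp\Big).$$

The matrix multiplying $E_1$ has Frobenius norm at most $\sqrt k\|K\|$, and $\|\mathcal H(\xi)\|_F\le\sqrt L\|\xi\|$. This centered Gaussian variable therefore has variance at most $2\sigma^2L\|K\|^2/k$. A union bound over $1/4$-nets for $x$ and $y$, each of size at most $9^{2q}$, gives

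$$\Pr\Big(\|\langle\Phi\rangle_{j,k}\|>C\sigma\|K\|\sqrt{L(q+t)/k}\Big)\le e^{-t}.$$

Take $t=\log(C'nk^5)$ with a large universal $C'$. The probabilities sum to at most $0.01$ over $k\ge1$ and $j\in\mathcal J_k$. Since $(q+t)/k\lesssim q+\log n$, the maximum in (15) also obeys (16).

Finally, Lemma 2 gives $\|K\|\le1+\|E_2\|\lesssim1+\nu$ with probability at least $0.99$. Then (16) is at most $C\varepsilon_n$. Combining the four events with (14) and (15) proves the theorem. ∎

Theorems 2 and 3 together determine the minimax error.

**Corollary 1.** *If $1\le n\le L/2$ and $D\ge C_0(1+\nu^4)L(q+\log^2L)$, then*

$$c\,(\nu+\nu^2)\sqrt{\frac{L(q+\log n)}D}\ \le\ \mathcal R_n\ \le\ C\,(\nu+\nu^2)\sqrt{\frac{L(q+\log n)}D}.$$

*Remark 2.* For weight $W=I$ and no constraints, the optimal trajectory for a target $v$ is $Pv$. The proof of Theorem 2 uses the loss only through the triangle inequality. It therefore also bounds $\sup_{\|v\|\le1}\|\hat w(v)-Pv\|$ from below for every data-driven solution map $\hat w$, linear or not.

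For general $W\succ0$, the weighted projector of [3] is $P_B^W=W^{-1/2}P_{W^{1/2}B}W^{-1/2}$, where $B$ is a basis of $\mathcal B_L$. Multiplication by $W^{1/2}$ enlarges gaps by at most $\sqrt{\kappa(W)}$, with $\kappa(W)$ the condition number. Using $\operatorname{col}\hat P$ in place of $\mathcal B_L$ thus gives weighted error at most $\|W^{-1}\|\sqrt{\kappa(W)}\,\|\hat P-P\|$. We do not claim that this dependence on $W$ is sharp.

## VI. Conclusion

We determined the minimax error for learning the behavioral projector under white Gaussian measurement noise, for known noise and excitation levels, sufficiently long records, and orders $1\le n\le L/2$. The order enters only through $\sqrt{q+\log n}$, and knowing it does not improve the rate. A soft projection of split data attains the best order-independent bound. It remains open whether the order-dependent rate can be attained efficiently, and what the rates are under process noise or when the measurement noise is fed back to the input.

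## Appendix

*Proof of Lemma 1.*

*Step 1: Frequency bands.* Append $L-1$ zero rows to $K$. Then $Z_TK-KZ$ has rank at most $r+1$. By Jensen's inequality, we may replace $\xi$ by $\xi+\mathrm i\xi'$ with an independent copy $\xi'$. For $\theta\in(2\pi/T)\{0,\dots,T-1\}$, write

$$\xi_t=T^{-1/2}\sum_\theta e^{\mathrm i\theta t}\hat\xi_\theta,\qquad\hat K_\theta=T^{-1/2}\sum_te^{\mathrm i\theta t}K_t,$$

where $K_t$ is row $t$ of $K$. The real and imaginary parts of all entries of the $\hat\xi_\theta$ are independent standard Gaussians. Block row $l$ of $EK$ is $\sum_\theta e^{\mathrm i\theta l}\hat\xi_\theta\hat K_\theta$. The matrix $\hat K$ with rows $\hat K_\theta$ has norm $\|K\|$, and

$$\operatorname{rank}(\Omega\hat K-\hat KZ)\le r+1,\qquad\Omega=\operatorname{diag}(e^{\mathrm i\theta}).\tag{17}$$

Write each $\theta$ uniquely as $\omega_j+\pi\vartheta_\theta/L$ modulo $2\pi$, with $0\le j<L$ and $\vartheta_\theta\in[-1,1)$. Group the frequencies into bands according to $j$. Let $\Xi$ be block diagonal, with its $j$th block formed by the columns $\hat\xi_\theta$ of band $j$. With $\Lambda=\operatorname{diag}(l/L)\otimes I_q$, the exponential series gives

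$$EK=\sqrt L\sum_{a\ge0}\frac{(\mathrm i\pi)^a}{a!}\,\Lambda^a\mathbf V\,\Xi\,\operatorname{diag}(\vartheta_\theta^a)\,\hat K.$$

After multiplication by $A_1$ and $A_2$, the expected squared norm of each term is convex and even in each multiplier $\vartheta_\theta^a$. Replacing these multipliers by one can only increase it. By Minkowski's inequality, it suffices to prove

$$\mathbb E\|A\,\Xi\hat KA_2\|^2\lesssim(r+\log N)\|K\|^2\tag{18}$$

for $A=A_1\Lambda^a\mathbf V$. This is a contraction with $\|A\|_F\le\|A_1\|_F$.

*Step 2: Decomposition of $\hat K$.* Let $\hat K_j$ and $\Omega_j$ be the restrictions to band $j$. Put $K_{jj'}=\hat K_jV_{j'}$ and $S_j=\Omega_j-e^{\mathrm i\omega_j}I$, so that $\|S_j\|\le\pi/L$.

By (17), the columns of $(\Omega_j-e^{\mathrm i\omega_{j'}}I)K_{jj'}$ lie in a space of dimension at most $r+1$ that does not depend on $j'$. Adjoin the columns of $K_{jj}$ to obtain a space $\mathcal U_j$ of dimension at most $3r$. Let $Q_{j,k}$ project onto the orthogonal complement of

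$$\mathcal U_j+S_j\mathcal U_j+\dots+S_j^{k-1}\mathcal U_j,$$

with $Q_{j,0}=I$. Set $Q_k=\operatorname{diag}(Q_{j,k})_j$.

For $j'\ne j$, let $\mu=e^{\mathrm i\omega_{j'}}-e^{\mathrm i\omega_j}$. Then $|\mu|\ge4b/L$, where $b\ge1$ is the cyclic distance between $j$ and $j'$. The columns of $(I-S_j/\mu)K_{jj'}$ lie in $\mathcal U_j$. Telescoping gives $Q_{j,k}K_{jj'}=Q_{j,k}(S_j/\mu)^kK_{jj'}$, and so

$$\|Q_{j,k}K_{jj'}\|\le\Big(\frac\pi{4b}\Big)^k\|K\|.$$

Also $Q_{j,k}K_{jj}=0$ for $k\ge1$. For $k\ge2$, the block norms of $Q_k\hat K\mathbf V$ thus have row and column sums at most $2(\pi/4)^k\|K\|\sum_bb^{-2}$. Schur's test yields

$$\|Q_k\hat K\|\le4(\pi/4)^k\|K\|,\tag{19}$$

and this is trivial for $k=0,1$. Since the projectors are nested,

$$\Xi\hat K=\sum_{k\ge0}Y_kQ_k\hat K,\qquad Y_k=\Xi\,(Q_k-Q_{k+1}).\tag{20}$$

*Step 3: Gaussian blocks.* Fix $k$. The matrix $Y_k$ is block diagonal, and each $Q_{j,k}-Q_{j,k+1}$ is an orthogonal projector of rank at most $3r$. The norm $\chi_j$ of block $j$ is therefore distributed as that of a complex Gaussian matrix with $q$ rows and at most $3r$ columns.

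A real standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (see [20] for both facts). Hence $\Pr(\chi_j>6\sqrt r+t)\le e^{-t^2/2}$. With $\tau=72r+4\log N$, integration gives $\mathbb E(\chi_j^2-\tau)_+\le4/N$.

Let $B$ be a contraction with $\|B\|_F^2\le N$ and block columns $B_j$. Then

$$\|BY_k\|^2\le\Big\|\sum_j\chi_j^2B_jB_j^*\Big\|\le\tau+\sum_j(\chi_j^2-\tau)_+\|B_j\|_F^2,$$

so $\mathbb E\|BY_k\|^2\le\tau+4$. By taking adjoints, the same bound holds when such a matrix multiplies $Y_k$ from the right.

If $\|A_1\|_F^2\le N$, apply this with $B=A$. Otherwise apply it on the right, with $Q_k\hat KA_2$ divided by the right side of (19). In both cases,

$$\big(\mathbb E\|AY_kQ_k\hat KA_2\|^2\big)^{1/2}\le4(\pi/4)^k\|K\|\sqrt{\tau+4}.$$

Summing over $k$ in (20) proves (18). ∎
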